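\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{\textbf{On the Last Iterate of Subgradient Projections with Strategical Relaxation in Euclidean Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the convergence theorem of Butnariu, Censor, Gurfil and Hadar for subgradient projections with strategical relaxation. Under weaker hypotheses, and with no error bound or smoothness, the largest constraint violation at the $k$-th iterate is shown to be $o(k^{-1/2})$ along the whole sequence. The main tool is that, for relaxation factors bounded away from two, the violation never exceeds a fixed multiple of any of its earlier values, whether or not the problem is consistent. This also bounds the asymptotic violation in the inconsistent case by a multiple of the least possible one. The multiples are exponential in the dimension, and we prove that they have to be.
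\end{abstract}

\section{Introduction}

This paper deals with the constraint violation along the iterates of a subgradient projections method, for consistent as well as inconsistent systems of convex inequalities. We show that in a Euclidean space the violation is monotone up to a constant factor, we find the order of this factor, and we deduce a rate of convergence whose exponent is best possible. The rest of this section explains these claims and relates them to earlier work.

Let $f_1,f_2,\ldots,f_m:R^n\to R$ be convex and let $Q_i:=\{x\in R^n\mid f_i(x)\le0\}$. The \textit{convex feasibility problem} (CFP) asks for a point of $Q:=\cap_{i=1}^mQ_i$, and it is \textit{consistent} if $Q\neq\emptyset$. We write
\begin{equation}
f:=\max_{1\le i\le m}f_i,\qquad f_+:=\max\{0,f\},\qquad f_*:=\inf_{x\in R^n}f_+(x),
\end{equation}
and call $f$ the \textit{envelope} and $f_+(x)$ the \textit{violation} at $x$. The norm is Euclidean and balls $B(x,r)$ are open.

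Butnariu, Censor, Gurfil and Hadar \cite{BCGH}, continuing work of Butnariu and Mehrez \cite{BM}, studied the method of \textit{strategical relaxation}
\begin{equation}\label{old}
x^{k+1}=x^k-t_k\frac{f_+(x^k)}{M^2}\,\nu^k,\qquad \nu^k\in\partial f(x^k),\quad 1\le t_k\le2 .
\end{equation}
Their main result \cite[Theorem 4.1]{BCGH} assumes that, for some $r>0$ and some Lipschitz constant $L$ of $f$ on $B(x^0,r)$,
\begin{equation}\label{oldhyp}
M\ge L\quad\text{and}\quad B(x^0,r/2)\cap Q\neq\emptyset .
\end{equation}
It states that the iterates converge to a point of $Q$ if, in addition, $B(x^0,r/2)$ meets $\operatorname{int}Q$ or $f$ is strictly convex. No rate is given. The experiments in \cite{BCGH} monitor $f(x^k)$ and find that it hardly oscillates, but there is no estimate of this stability.

We improve the theorem in three ways. First, we replace the two alternative hypotheses by one weaker condition, which is needed only if $t_k$ may approach $2$, and we add to the conclusion that
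\begin{equation}\label{rate}
\lim_{k\to\infty}\sqrt{k}\,f_+(x^k)=0 .
\end{equation}
The same holds for a version of (\ref{old}) that requires no knowledge of $M$ or $r$. Second, if $t_k\le t<2$ and $\|\nu^k\|\le M$ for all $k$, then for consistent and inconsistent problems alike
\begin{equation}\label{intro}
f_+(x^k)\le K\min_{j\le k}f_+(x^j)\quad\text{and}\quad\limsup_{k\to\infty}f_+(x^k)\le\gamma Kf_* ,
\end{equation}
where $\gamma=2/(2-t)$ and $K$ depends only on $n$ and $t$. Third, for $1\le t<2$ and $n\ge3$, the best constant in the first inequality lies between $\gamma^{\lfloor(n-1)/2\rfloor}$ and $\gamma^{26n+1}$, and the second inequality requires an exponential constant too.

\subsection{Subgradient projections: Known rates and earlier work}

The step in (\ref{old}) is a damped form of the step of Polyak \cite{P69}. For normalized linear inequalities it gives the relaxation method of Agmon \cite{A} and Motzkin and Schoenberg \cite{MS}. When the relaxation factors stay away from $0$ and $2$, convergence for every consistent CFP is classical, see \cite{P69} and Bauschke and Borwein \cite{BB}, and we claim no novelty for it. The classical estimates, however, concern the \textit{best} iterate. They give (\ref{rate}) with the lower limit in place of the limit, see Polyak \cite[Section 5.3]{P87}, and in the inconsistent case they bound the least value attained \cite{P69}. Orabona and D'Orazio \cite{OD} show that Polyak's method may cycle in the latter situation. Censor and Zaknoon \cite{CZ} review projection methods for inconsistent problems.

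The \textit{last} iterate can be much worse than the best one. Zamani and Glineur \cite{ZG2} gave examples, in a dimension that grows with $k$, in which Polyak's method has an error of order $k^{-1/4}$ at step $k$. They obtained the order $k^{-1/2}$ by changing the method, either with steps that depend on a prescribed number of iterations or with momentum. For the use of momentum see also Oikonomou and Loizou \cite{OL}.

Closest to our work is that of Beretta, Cesari, Colomboni and Paudice \cite{BCCP}. For the subgradient method with a \textit{constant} step size $\eta$, applied to an $L$-Lipschitz convex function on $R^n$, they prove that the last value exceeds the best one by at most $n\eta L^2$. This gives the order $k^{-1/2}$ when $\eta$ is tuned to $k$. Like them, we look at the last visits of the sequence to a ladder of levels, and our lower bound, like theirs, consists of successive zigzag stages. Their upper bound uses the fact that the later iterates approach the midpoint of any two selected points. For (\ref{old}), an iterate is only guaranteed to approach points whose violation is smaller by the factor $\gamma$. Convexity does not give this for midpoints once $\gamma\ge2$, which is the whole range $t\ge1$ of \cite{BCGH}. We use instead a geometric fact, Lemma \ref{lem:geom}, that involves no midpoints. We know of no earlier proof of (\ref{rate}) or (\ref{intro}), even for the method of projections onto the remotest set.

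\section{Strategical relaxation with variable scaling: Preliminaries}

We let the constant $M$ of (\ref{old}) grow during the iterations.

\begin{algorithm}\label{alg}
Strategical relaxation with variable scaling.

\textbf{Initialization:} Take any $x^0\in R^n$, any $M_{-1}>0$, and numbers $0<\tau\le t\le2$.

\textbf{Iterative step:} Given $x^k$, choose $\nu^k\in\partial f(x^k)$, a relaxation factor $t_k\in[\tau,t]$ and a number
\begin{equation}\label{scale}
M_k\ge\max\{M_{k-1},\|\nu^k\|\},
\end{equation}
and set
\begin{equation}
x^{k+1}=x^k-t_k\frac{f_+(x^k)}{M_k^2}\,\nu^k .
\end{equation}
\end{algorithm}

Any convex combination of subgradients at $x^k$ of the functions $f_i$ with $f_i(x^k)=f(x^k)$ can serve as $\nu^k$. Every tail of a sequence generated by Algorithm \ref{alg} is again such a sequence. We put
\begin{equation}
M:=\sup_kM_k=\lim_{k\to\infty}M_k .
\end{equation}
Section \ref{sec:impl} shows that $M$ is finite for the natural choices of $M_k$.

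When $t=2$, a step may be an exact reflection, and reflections can go on forever. This is excluded by a condition on the subgradients of length exactly $M$. For $z\in Q$ let $S(z):=\{\xi\in\partial f_+(z)\mid\|\xi\|=M\}$. This set is compact and may be empty. The condition is
\begin{equation}\label{C}
0\notin\operatorname{conv}S(z).
\end{equation}

If (\ref{C}) holds at one point of $Q$, then it holds at all of them. Indeed, suppose that $0=\sum_i\mu_i\xi^i$ with $\mu_i>0$ and $\xi^i\in S(z)$, and let $z'\in Q$. The numbers $\langle\xi^i,z'-z\rangle$ are nonpositive and their weighted sum is zero, so all of them vanish. Hence $f_+(y)\ge\langle\xi^i,y-z\rangle=\langle\xi^i,y-z'\rangle$ for all $y$, that is, $\xi^i\in S(z')$.

For $t<2$ we use the constants
\begin{equation}
\gamma:=\frac{2}{2-t},\qquad K:=\gamma\bigl((1+t)\gamma\bigr)^{13n}.
\end{equation}
We always have $1+t\le\gamma^2$, so $K\le\gamma^{39n+1}$. If $t\ge1$, then $1+t\le\gamma$ and $K\le\gamma^{26n+1}$.

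\section{Strategical relaxation with variable scaling: Convergence analysis}

The following is our main result.

\begin{theorem}\label{main}
Let $\{x^k\}_{k=0}^\infty$ be generated by Algorithm \ref{alg}, with $M<\infty$.

(i) Suppose that $Q\ne\emptyset$, and that $t<2$ or (\ref{C}) holds at some $z\in Q$. Then $\{x^k\}_{k=0}^\infty$ converges to a point of $Q$ and $\lim_{k\to\infty}\sqrt k\,f_+(x^k)=0$.

(ii) If $t<2$, then, whether or not $Q$ is empty,
\begin{equation}\label{quasi}
\frac{f_+(x^k)}{M_k}\le K\,\frac{f_+(x^j)}{M_j}\qquad\text{for all }0\le j\le k,
\end{equation}
and, for all $z\in R^n$ and $k\ge0$,
\begin{equation}\label{finite}
f_+(x^k)\le KM_k\left(\frac{\gamma f_+(z)}{M_0}+\frac{\|x^0-z\|}{\sqrt{\tau(2-t)(k+1)}}\right).
\end{equation}

(iii) If $t<2$, then $\limsup_{k\to\infty}f_+(x^k)\le\gamma Kf_*$. In particular, $f_+(x^k)\to0$ if and only if $f_*=0$, even when this infimum is not attained.
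\end{theorem}

The proof is divided into five lemmas. Throughout it we write
\begin{equation}
\delta_k:=\frac{f_+(x^k)}{M_k},\quad g^k:=\frac{\nu^k}{M_k},\quad h_k:=t_k\delta_k,\quad s_k:=1-\frac{t_k}{2}\|g^k\|^2 .
\end{equation}
Thus $x^{k+1}=x^k-h_kg^k$ and $s_k\ge1-\|g^k\|^2\ge0$. If $\delta_k=0$, then $x^k\in Q$ and the sequence is constant from that index on.

\begin{lemma}\label{lem:step}
For all $y\in R^n$ and $k\ge0$,
\begin{equation}\label{step}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2h_k\left(s_k\delta_k-\frac{f_+(y)}{M_k}\right).
\end{equation}
For all $j\le k$,
\begin{equation}\label{back}
\frac{f_+(x^j)}{M_k}\le\delta_j,\qquad\delta_k\le\delta_j+\|x^k-x^j\|,\qquad\delta_{k+1}\le(1+t)\delta_k .
\end{equation}
If $z\in Q$, then $\|x^k-z\|$ is nonincreasing and $\delta_k\le\|x^k-z\|$.
\end{lemma}

\begin{proof}
Since $h_k^2\|g^k\|^2=2h_k\delta_k(1-s_k)$, expanding the square gives
\begin{equation}\label{ident}
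\|x^k-y\|^2-\|x^{k+1}-y\|^2=2h_k\left(\langle g^k,x^k-y\rangle-\delta_k+s_k\delta_k\right).
\end{equation}
If $\delta_k>0$, the subgradient inequality yields
\begin{equation}\label{sub}
\delta_k-\frac{f_+(y)}{M_k}\le\langle g^k,x^k-y\rangle\le\|x^k-y\| .
\end{equation}
This proves (\ref{step}), which is trivial if $\delta_k=0$. The first inequality in (\ref{back}) holds because $M_j\le M_k$. The second follows from the first and from (\ref{sub}) with $y=x^j$. The third follows from the second, as $\|x^{k+1}-x^k\|\le t\delta_k$. For the last assertion take $y=z$ in (\ref{step}) and (\ref{sub}).
\end{proof}

The dimension enters the constants only through the next lemma. It says that a polygonal path is short if none of its steps increases the distance to an earlier vertex. The vectors $W^j$ in the proof are a form of the moving reference point of Zamani and Glineur \cite{ZG1}, here with weights determined by the path itself. The final comparison of trace and rank is standard, see, e.g., Alon \cite{Alon}.

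\begin{lemma}\label{lem:geom}
Let $y^0,y^1,\ldots,y^p\in R^n$ satisfy $y^{j+1}\neq y^j$ for $0\le j<p$, and
\begin{equation}\label{approach}
\|y^{j+1}-y^i\|\le\|y^j-y^i\|\qquad\text{for all }0\le i<j<p .
\end{equation}
Then $p\le13n$.
\end{lemma}

\begin{proof}
Put $e^j:=y^{j+1}-y^j$. For $i<j<p$, condition (\ref{approach}) says that
\begin{equation}\label{bij}
b_{ij}:=-\langle e^j,y^j-y^i\rangle-\tfrac12\|e^j\|^2\ge0 .
\end{equation}
We claim that, for $0\le i<p$,
\begin{equation}\label{bessel}
\sum_{j=i+1}^{p-1}\frac{b_{ij}^2}{\|e^j\|^2}\le\|e^i\|^2 .
\end{equation}
Fix $i$. Let $\alpha_i:=1$ and $\alpha_j:=b_{ij}/\|e^j\|^2$ for $i<j<p$, and define
\[
A_j:=\sum_{l=i}^{j}\alpha_l\quad(i\le j<p),\qquad W^j:=\sum_{l=i}^{j-1}\alpha_l(y^j-y^l)\quad(i<j\le p).
\]
Then $W^{i+1}=e^i$. For $i<j<p$ we have $W^{j+1}=W^j+A_je^j$ and, by (\ref{bij}),
\[
\langle e^j,W^j\rangle=-\sum_{l=i}^{j-1}\alpha_l\left(b_{lj}+\tfrac12\|e^j\|^2\right)\le-b_{ij}-\tfrac12A_{j-1}\|e^j\|^2 .
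\]
Therefore
\[
\|W^{j+1}\|^2-\|W^j\|^2\le A_j\left(-2b_{ij}+\alpha_j\|e^j\|^2\right)=-A_jb_{ij}\le-\alpha_jb_{ij}.
\]
Summing over $j$ and using $\|W^p\|^2\ge0$ proves (\ref{bessel}).

Now let $G$ be the Gram matrix of the $p$ unit vectors $e^j/\|e^j\|$. For $i+2\le j<p$, (\ref{bij}) gives $\langle e^i,e^j\rangle=b_{i+1,j}-b_{ij}$. This is a difference of two nonnegative numbers, so its square is at most $b_{i+1,j}^2+b_{ij}^2$. Also, by (\ref{approach}),
\[
\|e^{i+1}\|\le\|y^{i+2}-y^i\|+\|e^i\|\le2\|e^i\| .
\]
Applying (\ref{bessel}) to $i$ and to $i+1$, we obtain, for $i\le p-2$,
\[
\sum_{j>i}G_{ij}^2\le G_{i,i+1}^2+\frac{\|e^i\|^2+\|e^{i+1}\|^2}{\|e^i\|^2}\le6 .
\]
Hence $\operatorname{tr}(G^2)\le p+12p$. The symmetric matrix $G$ has trace $p$ and at most $n$ nonzero eigenvalues. By the Cauchy--Schwarz inequality, $p^2\le n\operatorname{tr}(G^2)\le13np$.
\end{proof}

In order to treat $t<2$ and $t=2$ together, we consider the following property of a sequence generated by Algorithm \ref{alg}: there are $C>1$ and $d\in R^n$ such that
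\begin{equation}\label{P}
\langle g^k,d\rangle+Cs_k\ge1\qquad\text{for all }k\ge0 .
\end{equation}
It requires every step that is nearly a reflection to advance in the fixed direction $-d$. If $t<2$, then $s_k\ge1/\gamma$, so (\ref{P}) holds with $d=0$ and $C=\gamma$.

\begin{lemma}\label{lem:quasi}
Assume (\ref{P}) and let $\Lambda:=C+2C\|d\|/(C-1)$. Then
\begin{equation}
\delta_N\le\Lambda\bigl((1+t)\Lambda\bigr)^{13n}\delta_{k_0}\qquad\text{for all }0\le k_0\le N .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\delta_N>0$, so that $\delta_k>0$ for all $k\le N$. Define indices $k_0<k_1<\cdots<k_p\le N$ as follows. If $\delta_N\le\Lambda\delta_{k_i}$, stop and set $p:=i$. Otherwise, let $l$ be the largest index in $[k_i,N]$ with $\delta_l\le\Lambda\delta_{k_i}$, and set $k_{i+1}:=l+1$. Such an $l$ exists because $\Lambda>1$, and $l<N$. By construction and by (\ref{back}), for $i<p$,
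\begin{equation}\label{ladder}
\delta_{k_{i+1}}\le(1+t)\Lambda\delta_{k_i},\qquad\delta_k>\Lambda\delta_{k_i}\ \text{ for }k_{i+1}\le k\le N .
\end{equation}
Thus $\delta_N\le\Lambda((1+t)\Lambda)^p\delta_{k_0}$, and it suffices to show that Lemma \ref{lem:geom} applies to the points $y^i:=x^{k_i}$.

Fix $j<p$. With sums taken over $k_j\le k<k_{j+1}$, put
\[
H:=\sum h_k,\qquad E:=\sum h_ks_k,\qquad e:=y^{j+1}-y^j=-\sum h_kg^k .
\]
From (\ref{back}) and (\ref{ladder}) we get $\|e\|>(\Lambda-1)\delta_{k_j}$, and in particular $e\ne0$. Summing (\ref{step}) with $y=y^j$ and using (\ref{back}) gives $\|e\|^2\le2\delta_{k_j}H$. These two bounds imply $\|e\|\le2H/(\Lambda-1)$. Since $\Lambda\ge C$,
\[
2\|d\|=(\Lambda-C)\frac{C-1}{C}\le(\Lambda-C)\frac{\Lambda-1}{\Lambda}.
\]
Multiplying (\ref{P}) by $h_k$ and summing, we conclude that
\[
CE\ge H-\|d\|\,\|e\|\ge H-\frac{\Lambda-C}{\Lambda}H=\frac{C}{\Lambda}H,
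\]
that is, $\Lambda E\ge H$. Finally, let $i<j$ and sum (\ref{step}) with $y=y^i$ over the same indices. By (\ref{back}) and (\ref{ladder}),
\[
\|y^{j+1}-y^i\|^2-\|y^j-y^i\|^2\le-2\delta_{k_i}(\Lambda E-H)\le0,
\]
which is (\ref{approach}).
\end{proof}

\begin{lemma}\label{lem:rate}
Assume (\ref{P}), $Q\neq\emptyset$ and $M<\infty$. Then $\{x^k\}_{k=0}^\infty$ converges to a point of $Q$ and $\sqrt k\,f_+(x^k)\to0$.
\end{lemma}

\begin{proof}
Let $z\in Q$ and $k\ge1$, and put $D:=\|x^k-z\|$. With $j$ ranging over $k\le j<2k$, put $\mu:=\min\delta_j$, $H:=\sum h_j$ and $E:=\sum h_js_j$. Lemma \ref{lem:step} gives
\[
\mu\le D,\qquad2\mu E\le D^2,\qquad\|x^{2k}-x^k\|\le2D .
\]
By (\ref{P}), $\tau k\mu\le H\le CE+2\|d\|D$. Multiplying by $\mu$, we find that
\[
\tau k\mu^2\le(C/2+2\|d\|)D^2 .
\]
Lemma \ref{lem:quasi} now provides a constant $c$, independent of $k$ and $z$, such that
\begin{equation}\label{tail}
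\max\{f_+(x^{2k}),f_+(x^{2k+1})\}\le\frac{c\,\|x^k-z\|}{\sqrt k}.
\end{equation}
The sequence $\{x^k\}_{k=0}^\infty$ is bounded. Hence $f_+(x^k)\to0$, and there is an accumulation point $x^*\in Q$. Since $\|x^k-x^*\|$ is nonincreasing, $x^k\to x^*$. Taking $z=x^*$ in (\ref{tail}) gives the rate.
\end{proof}

It remains to derive (\ref{P}) from (\ref{C}).

\begin{lemma}\label{lem:end}
Suppose that $M<\infty$, that (\ref{C}) holds at some point of $Q$, and that $\delta_k>0$ for all $k$. Then some tail of $\{x^k\}_{k=0}^\infty$ satisfies (\ref{P}).
\end{lemma}

\begin{proof}
We first find $z\in Q$ for which $\theta_k:=\langle g^k,x^k-z\rangle-\delta_k$ tends to zero. By (\ref{sub}), $0\le\theta_k\le\|x^k-z\|$.

\textbf{Case I}: $\liminf_k\delta_k=0$. The bounded sequence $\{x^k\}_{k=0}^\infty$ has an accumulation point $z\in Q$ and, by Lemma \ref{lem:step}, converges to it. Hence $\theta_k\to0$.

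\textbf{Case II}: $\liminf_k\delta_k>0$. Take any $z\in Q$. By (\ref{ident}), $\sum_kh_k\theta_k<\infty$. The numbers $h_k$ are bounded away from zero, so again $\theta_k\to0$.

By (\ref{sub}), for every $y\in R^n$,
\[
\frac{f_+(y)}{M_k}\ge\delta_k+\langle g^k,y-x^k\rangle=\langle g^k,y-z\rangle-\theta_k .
\]
Consequently, $Mg\in\partial f_+(z)$ for every accumulation point $g$ of $\{g^k\}_{k=0}^\infty$. Condition (\ref{C}) holds at this $z$, and $\operatorname{conv}S(z)$ is compact. By separation, there is $d\in R^n$ with $\langle\xi,d\rangle\ge2M$ for all $\xi\in S(z)$. If $S(z)$ is empty, we take $d=0$.

We claim that there are $\eta\in(0,1)$ and $\bar k$ such that $\langle g^k,d\rangle\ge1$ whenever $k\ge\bar k$ and $s_k<\eta$. Otherwise, along some subsequence, $s_k\to0$, $g^k\to g$ and $\langle g,d\rangle\le1$. Then $\|g\|=1$, so $Mg\in S(z)$ and $\langle g,d\rangle\ge2$, a contradiction. Since always $\langle g^k,d\rangle\ge-\|d\|$, the inequality in (\ref{P}) holds for all $k\ge\bar k$ with $C:=(1+\|d\|)/\eta$.
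\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is trivial if some $\delta_k$ vanishes. Otherwise (\ref{P}) holds for a tail of the sequence, either because $t<2$ or by Lemma \ref{lem:end}, and Lemma \ref{lem:rate} applies to this tail.

Let $t<2$. Lemma \ref{lem:quasi} with $d=0$ and $\Lambda=C=\gamma$ is (\ref{quasi}). Put $\mu:=\min_{j\le k}\delta_j$ and $\beta:=\gamma f_+(z)/M_0$. If $\mu>\beta$, then by (\ref{step}) each of the steps $j=0,1,\ldots,k$ reduces the squared distance to $z$ by at least
\[
2\tau\mu(\mu-\beta)/\gamma\ge\tau(2-t)(\mu-\beta)^2 .
\]
In any case, therefore, $\mu\le\beta+\|x^0-z\|/\sqrt{\tau(2-t)(k+1)}$. Together with (\ref{quasi}) this gives (\ref{finite}).

Applying (\ref{finite}) to the tail that starts at $x^j$, we get
\[
\limsup_{k\to\infty}f_+(x^k)\le\gamma K\frac{M}{M_j}f_+(z).
\]
Letting $j\to\infty$ and taking the infimum over $z$ proves (iii).
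\end{proof}

\begin{remark}
The exponent $1/2$ in (i) cannot be raised, even for strictly convex functions on the line. For a positive integer $q$ take $f(x)=x^{2q}$, initial point $1$, $M_k=2q$ and $t_k=1$. The iteration is $x\mapsto x-x^{4q-1}/(2q)$. The iterates decrease to zero, and the increments of $x^{-(4q-2)}$ along them tend to $(2q-1)/q$. So the violation at step $k$ has exact order $k^{-q/(2q-1)}$, and $q/(2q-1)\to1/2$ as $q\to\infty$.
\end{remark}

\begin{remark}
For consistent linear inequalities whose normals all have length $M$, with $M_k=M$ and $t_k=2$, condition (\ref{C}) is also necessary for convergence from every initial point. This is the phenomenon found in \cite{MS}. If (\ref{C}) fails, then $\operatorname{int}Q=\emptyset$, because $\partial f_+=\{0\}$ on $\operatorname{int}Q$. Take $z$ in the relative interior of $Q$, and $x^0\ne z$ close to $z$ with $x^0-z$ orthogonal to $Q-z$. Every step is then a reflection in a hyperplane containing $Q$, so the distance to $Q$ never changes.
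\end{remark}

\section{Implementation of Algorithm \ref{alg} with constant or automatic scaling}\label{sec:impl}

We first check that Theorem \ref{main} contains \cite[Theorem 4.1]{BCGH}, including the extreme choices $t_k=2$ and $M=L$.

\begin{corollary}
Let $\{x^k\}_{k=0}^\infty$ be generated by (\ref{old}) and assume (\ref{oldhyp}). If $\sup_kt_k<2$, or if (\ref{C}) holds at some point of $Q$, then the sequence converges to a point of $Q$ and satisfies (\ref{rate}). Each of the following implies (\ref{C}):

(a) $\operatorname{int}Q\neq\emptyset$;

(b) $f$ is strictly convex;

(c) $f$ is differentiable at some point of $Q$;

(d) $M>L$.
\end{corollary}

\begin{proof}
Fix $z\in B(x^0,r/2)\cap Q$. If $\|x^k-z\|\le\|x^0-z\|$, then $x^k\in B(x^0,r)$, so $\|\nu^k\|\le M$, and (\ref{step}) gives $\|x^{k+1}-z\|\le\|x^k-z\|$. By induction, the sequence is generated by Algorithm \ref{alg} with $M_k=M$, and Theorem \ref{main}(i) applies.

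In case (a), the set $S(z')$ is empty for $z'\in\operatorname{int}Q$. In case (b), suppose that $\xi\in S(z)$. The subgradient inequality and the Lipschitz bound give $sM^2\le f_+(z+s\xi)\le sM^2$ for small $s>0$. Then $f$ is affine on a segment, which is impossible, so $S(z)=\emptyset$. In case (c), let $f$ be differentiable at $z'\in Q$. The set $\partial f_+(z')$ lies in the segment from $0$ to $\nabla f(z')$, so $S(z')$ is empty or consists of one nonzero vector. In case (d), $S(z)=\emptyset$ because $f_+$ is $L$-Lipschitz near $z$.
\end{proof}

Finding $M$ and $r$ as in (\ref{oldhyp}) requires information on the location of $Q$, see \cite[Section 5]{BCGH}. This can be avoided by \textit{automatic scaling}, which means equality in (\ref{scale}).

\begin{corollary}
Use Algorithm \ref{alg} with automatic scaling, $t<2$, and arbitrary $x^0$ and $M_{-1}>0$. For every consistent CFP, the iterates converge to a solution and satisfy (\ref{rate}). For an inconsistent CFP whose envelope is Lipschitz on $R^n$ or has bounded level sets, $\limsup_{k\to\infty}f(x^k)\le\gamma Kf_*$.
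\end{corollary}

\begin{proof}
We only need $M<\infty$. This is clear for Lipschitz $f$. In the other cases it suffices to show that the iterates are bounded, since $\partial f$ is bounded on bounded sets. If $Q\ne\emptyset$, use Lemma \ref{lem:step}. Suppose that the level sets are bounded. If $f_+(x^k)>\gamma f_+(x^0)$, then by (\ref{step}) the step does not increase the distance to $x^0$. Otherwise $x^k$ lies in a fixed bounded set, and the step has length at most $t\gamma f_+(x^0)/M_{-1}$. So the iterates are bounded here too.
\end{proof}

\begin{remark}
Let $f_i$ be the distance to a nonempty closed convex set $Q_i$, and let $M_k=1$. Then Algorithm \ref{alg} includes the method of relaxed orthogonal projections onto the remotest set. For $Q\neq\emptyset$ and $t<2$ we obtain $\max_i\operatorname{dist}(x^k,Q_i)=o(k^{-1/2})$ and
\[
\max_i\operatorname{dist}(x^k,Q_i)\le\frac{K\operatorname{dist}(x^0,Q)}{\sqrt{\tau(2-t)(k+1)}} .
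\]
The constant depends neither on the number of sets nor on the way in which they intersect.
\end{remark}

\section{Worst-case results}

The constant $K$ is very large. We now show that this reflects the true worst-case behavior of the method, already for linear inequalities.

\begin{theorem}\label{lower}
Let $0<t<2$, $1<\sigma<\gamma$, $n\ge3$ and $\bar p:=\lfloor(n-1)/2\rfloor$. Consider Algorithm \ref{alg} in $R^n$ with $M_k=1$ and $t_k=t$. There are $\rho,\alpha>0$, depending only on $t$ and $\sigma$, for which the following hold.

(i) There are a consistent system of linear inequalities with unit normals, a generated sequence and an index $T$ such that $f(x^T)\ge\sigma^{\bar p}f(x^0)>0$.

(ii) For every $k\ge1$ there are such a system and a generated sequence with $\operatorname{dist}(x^0,Q)\le1$ and
\[
f(x^k)\ge\frac{\min\{\sigma^{\bar p},k^{\alpha}\}}{\rho\sqrt k}.
\]

(iii) There are an inconsistent system of linear inequalities, with nonzero normals of length at most one, and a periodic generated sequence such that $\limsup_{k\to\infty}f(x^k)\ge\sigma^{\bar p}f_*>0$.
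\end{theorem}

Letting $\sigma\to\gamma$, we see that no constant smaller than $\gamma^{\bar p}$ is valid in (\ref{quasi}) or in Theorem \ref{main}(iii). Part (ii) shows that an exponential factor is needed in (\ref{finite}) as well. It also shows that a dimension of order $\log k$ is enough to lose a power of $k$.

\subsection{Description of the problems}

Let $q:=|t-1|<1$. Choose $\eta\in(0,1]$ and then $\rho$ so that
\begin{equation}\label{param}
2\eta\le\min\{(\gamma-1)(1-q),\,\gamma-\sigma\},\qquad\rho\ge\frac{18\gamma}{\eta(1-q)},\qquad\gamma q^{\rho/(4\gamma)}\le\eta .
\end{equation}
Given an integer $1\le p\le\bar p$ and a number $0<\varepsilon\le\rho^{-p}$, put $\varepsilon_j:=\rho^{j-1}\varepsilon$ for $1\le j\le p$. Note that $\varepsilon_j\le1/\rho$. Denote the first $2p+1$ coordinates of $x\in R^n$ by $u_1,\ldots,u_p,w_0,\ldots,w_p$, and define
\begin{equation}
\phi_j(x):=\sqrt{1-2\varepsilon_j^2}\;|u_j|+\varepsilon_j(w_{j-1}-w_j),\qquad F:=\max_{1\le j\le p}\phi_j .
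\end{equation}
The function $F$ is the envelope of $2p$ linear functions with unit gradients, and $F(0)=0$.

We call a point $x$ \textit{ready for stage} $j$ if $u_i=w_i=0$ for all $i\ge j$ and $F(x)=\phi_j(x)>0$. The initial point $x^0$ has $w_0=1$ and all other coordinates zero. It is ready for stage $1$, with $F(x^0)=\varepsilon$ and $\|x^0\|=1$.

\subsection{Results}

During stage $j$ the coordinate $u_j$ oscillates, which multiplies the violation by almost $\gamma$. Meanwhile $w_j$ grows slowly, until $\phi_{j+1}$ takes over at this higher level.

\begin{lemma}\label{lem:stage}
Let $x$ be ready for stage $j$ and let $c:=F(x)$. Starting from $x$, the algorithm for the envelope $F$ can make $\ell\ge1/(4\gamma\rho\varepsilon_j^2)$ steps in such a way that $F>c$ after each step and $F\ge\sigma c$ after the last one. If $j<p$, the last point is ready for stage $j+1$.
\end{lemma}

\begin{proof}
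We first run the algorithm on $\phi_j$ alone, always using the gradient of one active linear piece. After $l$ steps, denote the values of $\sqrt{1-2\varepsilon_j^2}\,|u_j|$, of $\varepsilon_jw_j$ and of $\phi_j$ by $ca_l$, $cb_l$ and $cv_l$, respectively. Each step lowers $w_{j-1}$ by the amount by which it raises $w_j$. Hence $a_0=b_0=0$ and $v_l=1+a_l-2b_l$. As long as $v_l>0$,
\begin{align}
b_{l+1}&=b_l+t\varepsilon_j^2v_l,\label{brec}\\
a_{l+1}&=\left|t(1-2\varepsilon_j^2)v_l-a_l\right|=\left|t+(t-1)a_l-2tb_l-2(b_{l+1}-b_l)\right|.\label{arec}
\end{align}
Let $\ell\ge1$ be the first index with $\rho b_\ell\ge v_\ell$, and let $\ell=\infty$ if there is none. By induction, $v_l>\rho b_l\ge0$ and $b_{l+1}>b_l$ for $l<\ell$.

We compare $a_l$ with the solution of $\bar a_0=0$, $\bar a_{l+1}=t+(t-1)\bar a_l$, which is
\[
\bar a_l=(\gamma-1)\left(1-(t-1)^l\right)\in[0,2(\gamma-1)] .
\]
By (\ref{arec}), $|a_{l+1}-\bar a_{l+1}|\le q|a_l-\bar a_l|+4b_{l+1}$ for $l<\ell$. Since $b_l$ increases, induction gives $|a_l-\bar a_l|\le4b_l/(1-q)$. Therefore
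\begin{equation}\label{err}
|v_l-1-\bar a_l|\le\frac{6b_l}{1-q}\qquad\text{for all finite }l\le\ell .
\end{equation}
For $l<\ell$ we have $b_l<v_l/\rho$, so (\ref{err}) and (\ref{param}) give $v_l\le2\gamma-1+v_l/(2\gamma)$, that is, $v_l\le2\gamma$. By (\ref{brec}), (\ref{err}) and (\ref{param}), all finite $l\le\ell$ then satisfy
\[
b_l\le\frac{2\gamma}{\rho}+\frac{4\gamma}{\rho^2}\le\frac{3\gamma}{\rho}\le\eta,\qquad|v_l-1-\bar a_l|\le\eta .
\]
As $\bar a_l\ge(\gamma-1)(1-q)\ge2\eta$ for $l\ge1$, it follows that
\begin{equation}\label{above}
v_l\ge1+\eta\ge1+b_l\qquad\text{for all finite }l\text{ with }1\le l\le\ell .
\end{equation}
So the bounded sequence $b_l$ grows by at least $t\varepsilon_j^2$ at each step, and $\ell$ is finite. Moreover, $1\le v_\ell\le\rho b_\ell\le4\gamma\rho\varepsilon_j^2\ell$. This is the asserted bound on $\ell$, and it implies $\ell\ge\rho/(4\gamma)$. Hence
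\[
v_\ell\ge\gamma-(\gamma-1)q^\ell-\eta\ge\gamma-2\eta\ge\sigma .
\]

It remains to examine the other functions $\phi_i$ after $l\le\ell$ steps. Those with $i\le j-2$ are unchanged, hence at most $c$. If $j>1$, then $\phi_{j-1}$ has grown by $\varepsilon_{j-1}w_j=cb_l/\rho$, so it is at most $cv_l$ by (\ref{above}). If $j<p$, then $\phi_{j+1}=c\rho b_l$. Those with $i\ge j+2$ vanish. Thus $F=\phi_j$ for $l<\ell$, and all $\ell$ steps are steps of the algorithm for $F$. If $j<p$, then $F=\phi_{j+1}$ at the last point, which is therefore ready for stage $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Running the stages $1,2,\ldots,p$ gives iterates $x^0,x^1,\ldots,x^T$ with
\begin{equation}\label{run}
T\ge\frac{1}{4\gamma\rho\varepsilon^2},\qquad F(x^T)\ge\sigma^p\varepsilon,\qquad F(x^l)>\varepsilon\ \text{ for }1\le l\le T .
\end{equation}
Taking $p=\bar p$ proves (i).

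For (ii), take $\varepsilon:=1/(\rho\sqrt k)$ and $p:=\min\{\bar p,\,1+\lfloor\log_\rho\sqrt k\rfloor\}$. Then $\varepsilon\le\rho^{-p}$ and $T\ge k$. Also $\sigma^p\ge\min\{\sigma^{\bar p},k^\alpha\}$, where $\alpha:=\frac12\log_\rho\sigma$. Since $F(0)=0$, Lemma \ref{lem:step} gives $\|x^{T-k}\|\le1$. The sequence that starts at $x^{T-k}$ has the required properties.

For (iii), take $p=\bar p$ and continue the run (\ref{run}) until the first index $N>T$ with $F(x^N)\le\varepsilon$. This index exists by Theorem \ref{main}(i). By (\ref{step}) with $y=0$ we have $\|x^N\|<\|x^0\|$, so $D:=\|x^N-x^0\|>0$. Put $e:=(x^N-x^0)/D$. We add one inequality $\psi(x)\le0$, where
\[
\psi(x):=\varepsilon+\kappa\langle e,x-x^0\rangle,\qquad0<\kappa<\tfrac12,
\]
so that the new envelope is $f=\max\{F,\psi\}$. We have $\psi(x^0)=F(x^0)$ and, for all small $\kappa$, also $\psi(x^l)<F(x^l)$ for $1\le l<N$. The first $N$ steps are then steps of the algorithm for $f$.

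On the segment from $x^N$ to $x^0$, convexity gives $F\le\varepsilon\le\psi$. There the algorithm may use the gradient of $\psi$. Such a step moves in the direction $-e$ and multiplies $\psi$ by $1-t\kappa^2$. The function
\[
J(\kappa):=\frac{\log(1+\kappa D/\varepsilon)}{-\log(1-t\kappa^2)}
\]
is continuous and tends to infinity as $\kappa\to0$, so it takes integer values at arbitrarily small $\kappa$. For such a $\kappa$, exactly $J(\kappa)$ steps reduce $\psi$ from $\varepsilon+\kappa D$ to $\varepsilon$, and thus lead from $x^N$ back to $x^0$.

Repeating this loop gives a periodic sequence with $f(x^k)\ge\varepsilon$ for all $k$. By Theorem \ref{main}(iii), $f_*>0$, so the enlarged system is inconsistent. Finally, $f_*\le f(x^0)=\varepsilon$, while $f(x^T)\ge\sigma^{\bar p}\varepsilon$.
\end{proof}

\section{Conclusions}

In a fixed Euclidean space, strategical relaxation drives the violation of a consistent CFP to zero at the rate $o(k^{-1/2})$ along the entire sequence. This needs no interior point, strict convexity or error bound, and with automatic scaling it needs no prior information on the problem. Only relaxation factors that approach $2$ call for an extra condition, and (\ref{C}) is weaker than each of the two conditions in \cite{BCGH}. For factors bounded by $t<2$ and a constant scaling that bounds the subgradients, the stability observed in \cite{BCGH} holds for all problems, consistent or not, up to a factor $\gamma^{O(n)}$. Oscillations of size $\gamma^{\Omega(n)}$ do occur, and in the inconsistent case they can recur forever.

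Our upper and lower bounds differ by a constant factor in the exponent, and we have not determined the exact exponential growth rate. The best constant in Lemma \ref{lem:geom} is also left open.

\end{document}
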